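# CATEGORIZATION WITH ENDOGENOUS QUESTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pęski (2011) showed that categorization predicts as well as a Bayesian under every symmetric prior, provided that the questions are exogenous and the data per object and property grow without bound. I keep the condition on the data and let questions depend on earlier answers. There is then a single experimental design under which every learning rule does no better than a coin in some symmetric environment where the Bayesian is almost always right. Optimality returns if a positive fraction of the object–property table is observed. It also returns if each object is used very little. For $c\ge1$, if each object appears in at most $(c+o(1))\log_2\log_2 t$ of the first $t$ questions, the minimax long-run loss is exactly $1-1/c$ bits per period. The same value holds if each question shares its object or property with at most $(c+o(1))\log_2 t$ others. One categorization algorithm, with categories of very unequal size, attains both values for all $c$.

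## 1. Introduction

A biologist wants to predict which specimens react to which assays. She has an unlimited supply of both, and no prior reason to distinguish one specimen or assay from another. Before committing to an assay, she tries it on a few specimens and keeps it only if its response rate interests her. Can she still predict well by sorting specimens and assays into categories?

Without the pilot trials, the answer is yes. In Pęski (2011), a decision maker (DM) predicts, period after period, whether an object has a property. Outcomes come from a distribution that is invariant to renaming objects and properties. A DM who categorizes does as well in the long run as a Bayesian who knows this distribution. The result needs the *sufficient data condition*: the number of observations per object and property goes to infinity. It also needs exogenous questions, and Pęski's Section 6 explicitly sets aside a scientist who designs her experiments. This paper is about that scientist.

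> **Argument 1.** If questions depend on earlier answers, the sufficient data condition does not guarantee that any learning rule is optimal. Screening properties by their response rates is enough to defeat every rule.

Finitely many categories describe a symmetric environment well, except on a small set of pairs. Exogenous questions seldom fall into this set, but pilot trials can find it. The cost of finding it depends on its size, whereas its complexity can be arbitrarily large.

A natural remedy is to demand more data per object and property. This works only at the extreme.

> **Argument 2.** Categorization is optimal for every design whose first $t$ questions involve $O(\sqrt t)$ objects and properties. If the bound is relaxed by any factor tending to infinity, no rule is optimal for all such designs.

The opposite remedy also works. An object that appears in $a$ questions reveals at most $a$ bits about itself, so about $2^a$ categories of objects should suffice. A property is then a list of $2^a$ responses, and there are about $2^{2^a}$ such lists. The resulting table can be learned if it has fewer than $t$ entries. This suggests a threshold at $a=\log_2\log_2t$. The threshold is correct, and the loss above it can be computed exactly.

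> **Argument 3.** Given sufficient data, a quota on the reuse of objects limits the loss. Under each of the two quotas in Table 1, categorization is minimax optimal, even when no rule can match the Bayesian.

| Restriction on the first $t$ questions, besides sufficient data | Minimax loss (bits per period) |
|---|---|
| Questions fixed in advance (Pęski) | $0$ |
| None | $1$ |
| $O(\sqrt t)$ objects and properties | $0$ |
| At most $\bar n(t)$ of them, where $\bar n(t)/\sqrt t\to\infty$ | $1$ |
| Each object in at most $(c+o(1))\log_2\log_2t$ questions | $1-1/c$ |
| Each question shares its object or property with at most $(c+o(1))\log_2t$ others | $1-1/c$ |

TABLE 1. Long-run loss relative to the Bayesian. Here $c\geq1$, and tossing a coin loses at most $1$.

## 2. Related literature

The model, the sufficient data condition and the algorithm $l_C$ are from Pęski (2011), whose proof builds on Lehrer and Smorodinsky (1996). Ryabko (2010) studies the loss used here for arbitrary classes of processes, and gives general sufficient conditions for it to vanish. Hanneke (2021) asks which instance processes allow every target function to be learned. In my model the relevant characteristics of an instance are hidden, so the Bayesian benchmark must infer them too.

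Symmetric distributions are known in statistics as graphon models. Gao, Lu, Ma, and Zhou (2016) estimate them when entries are missing at random. Bhatt, Wang, Wang, and Wang (2020) and Delgosha and Anantharam (2021) construct universal codes for block models and sparse graphons, with the whole graph observed. Herbster, Pasteris, and Tse (2019) allow arbitrary sequences of matrix entries, but their bounds depend on the complexity of the comparison matrix. I do not know of earlier results on matching every symmetric prior under adaptively chosen questions.

Several ingredients are borrowed. Priors with unboundedly many categories appear in Anderson (1991) and Kemp, Tenenbaum, Griffiths, Yamada, and Ueda (2006). My category weights are a version of the universal priors on the integers of Elias (1975) and Rissanen (1983). Replacing a continuum of types by a random sample is the soft covering idea of Wyner (1975) and Han and Verdú (1993); Lemma 1 is a variant of it. Hiding complexity in rare layers resembles the construction of Hatami and Norine (2013). The rank estimate in Lemma 3 is the argument of Odlyzko (1988).

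## 3. Model

### 3.1. Symmetric distributions

There are countably infinite sets $O$ of objects and $P$ of properties. Both objects and properties are called *features*. A *question* is a pair $x=(o,p)$, and a state of the world is a map $\theta:O\times P\to\{0,1\}$. A distribution $\omega$ over states is *symmetric* if it is invariant to separate permutations of $O$ and $P$.

For measurable $q:[0,1]^2\to[0,1]$, define $\omega_q$ as follows. Each feature $v$ draws an independent uniform *type* $\xi_v$. Given the types, outcomes are independent, and $\theta(o,p)=1$ with probability $q(\xi_o,\xi_p)$. By the theorem of Aldous (1981) and Hoover (1982), every symmetric distribution equals $\int_0^1\omega_{q(z,\cdot,\cdot)}\,dz$ for some measurable $q:[0,1]^3\to[0,1]$ (Kallenberg 2005, Corollary 7.23).

A *database* $d$ is a finite set of distinct questions together with their outcomes. Write $|d|$ for the number of questions, $n(d)$ for the number of features, and $\omega(d)$ for the probability of the recorded outcomes. The *degree* $D_v$ of a feature is the number of questions in $d$ that involve it. All logarithms are to base 2.

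### 3.2. Designs and loss

A *design* chooses a new question $x_t$ as a function of the earlier outcomes $y_1,\dots,y_{t-1}$, where $y_s=\theta(x_s)$. Let $d_t$ be the database after $t$ periods. Restrictions on a design are understood to hold uniformly over outcome sequences. The design satisfies the *sufficient data condition* if $n(d_t)/t\to0$.

A *learning rule* $l$ maps past observations and the current question to a distribution $l_t$ on $\{0,1\}$. The Bayesian rule $l_\omega$ uses the conditional probabilities of $\omega$. Given a design, the *loss* of $l$ is

$$L_t(l,\omega)=\frac1tE_\omega\sum_{s\le t}\log\frac{l_{\omega,s}(y_s)}{l_s(y_s)}.$$

If $l=l_\mu$ is itself Bayesian, then $tL_t=E_\omega\log(\omega(d_t)/\mu(d_t))$.

**Definition 1.** A rule $l$ is *optimal* under a design if $L_t(l,\omega)\to0$ for every symmetric $\omega$. The *minimax loss* of a class of designs is the infimum over $l$ of the supremum, over designs in the class and symmetric $\omega$, of $\limsup_tL_t(l,\omega)$.

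Pęski requires instead that the expected average distance between $l$ and $l_\omega$ vanish. By Pinsker's inequality, an optimal rule meets this requirement. Conversely, if $l$ meets it, then $(1-\varepsilon)l+\varepsilon/2$ has long-run loss at most $-\log(1-\varepsilon)$, because the logarithm is Lipschitz on $[\varepsilon/2,1]$. Hence my lower bounds, which cover all rules, also exclude optimality in his sense.

### 3.3. Two categorization algorithms

In both algorithms the DM updates a prior of the following form. Features are assigned independently to categories. Each pair of categories $(i,i')$ receives an independent uniform number $\rho(i,i')\in[0,1]$. Given these, outcomes are independent, and each equals 1 with the probability attached to its pair of categories.

Pęski's algorithm $l_C$ uses the prior $\omega_C$ in which there are $k$ equally likely categories with probability $\alpha_k>0$.

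The *open-ended algorithm* $l_Z$ uses the prior $\omega_Z$ with categories $1,2,\dots$, where category $i$ has probability

$$\pi_i=\frac1{\log(i+1)}-\frac1{\log(i+2)}.$$

These weights decrease and are of order $1/(i\log^2(i+1))$, roughly as in Zipf's law. The DM can therefore use a few large categories for features she knows little about, and many small ones for features she knows well.

## 4. Results

### 4.1. Failure of optimality

**Theorem 1.** *There is a design that satisfies the sufficient data condition and has the following property. For every learning rule $l$ there is a symmetric $\omega$ such that $\liminf_t L_t(l,\omega)\ge1$ and*

$$\frac1tE_\omega\sum_{s\le t}l_{\omega,s}(y_s)\to1,\qquad \frac1tE_\omega\sum_{s\le t}l_s(y_s)\to\frac12 .$$

The design depends on neither $l$ nor $\omega$, and $\omega$ does not change with the horizon. The design never selects objects. Its only adaptive step is to choose, among several new properties, the one whose frequency of positive outcomes is closest to a prescribed number.

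### 4.2. More data

**Theorem 2.**

*(a) Both $l_C$ and $l_Z$ are optimal under every design with $n(d_t)=O(\sqrt t)$. They are also optimal for every fixed sequence of questions that satisfies the sufficient data condition.*

*(b) Let $\bar n$ be nondecreasing, with $\bar n(t)=o(t)$ and $\bar n(t)/\sqrt t\to\infty$. There is a design with $n(d_t)\le\bar n(t)$ for all large $t$ under which every rule $l$ has $\limsup_tL_t(l,\omega)\ge1$ for some symmetric $\omega$.*

The statement about $l_C$ and fixed sequences is Pęski's. Note that $t\le n(d_t)^2/4$ always, so the first condition in (a) says that a positive fraction of the table is observed.

### 4.3. Less data

**Definition 2.** In a database of size $t\ge2$, a question whose two features have degrees $a\le b$ has *load*

$$\min\left\{\frac{a+b}{\log t},\ \frac a{\log b}\right\},$$

where the second ratio is infinite if $b=1$. The load $\lambda(d)$ of the database is the largest load of its questions. A design has *load at most $c$* if $\lambda(d_t)\le c+o(1)$.

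Two natural quotas imply load at most $c$:

- **(Q1)** Every object in $d_t$ has degree at most $(c+o(1))\log\log t$.
- **(Q2)** Every question $(o,p)$ in $d_t$ has $D_o+D_p\le(c+o(1))\log t$.

For (Q2) this is immediate. For (Q1), the first ratio is $o(1)$ if $b\le\log t/\log\log t$, and otherwise the second ratio is at most $c+o(1)$. Note that (Q1) places no restriction on properties.

**Theorem 3.** *Let $1\le c<\infty$.*

*(a) For every $\varepsilon>0$ there is $K$ such that, for every database with $\lambda(d)\le c$ and $|d|\ge Kn(d)$, and every symmetric $\omega$,*

$$\omega(d)\le2^{(1-1/c+\varepsilon)|d|}\,\omega_Z(d).$$

*(b) For each of the quotas (Q1) and (Q2), some design satisfies the quota and the sufficient data condition, and under it every rule $l$ has $\liminf_tL_t(l,\omega)\ge1-1/c$ for some symmetric $\omega$.*

*Consequently, among designs with sufficient data, the three classes defined by (Q1), by (Q2), and by load at most $c$ all have minimax loss $1-1/c$. The rule $l_Z$ attains it.*

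Part (a) holds for each database separately, however its questions were selected. The algorithm does not need to know $c$, the design or the horizon.

The next result settles when optimality is possible under separate quotas on objects and properties.

**Theorem 4.** *Let $A(t)\le B(t)$ be nondecreasing positive integers for which*

$$c=\lim_{t\to\infty}\min\left\{\frac{A(t)+B(t)}{\log t},\ \frac{A(t)}{\log\log t}\right\}\in[0,\infty]$$

*exists. Consider the designs with sufficient data in which objects in $d_t$ have degree at most $A(t)$ and properties have degree at most $B(t)$.*

*If $c\le1$, then $l_Z$ is optimal under all of them. If $1<c'<c$, then under one of them every rule $l$ has $\liminf_tL_t(l,\omega)\ge(1-1/c')^2$ for some symmetric $\omega$.*

For example, a common quota on all features guarantees optimality up to $\frac12\log t$, but not at any larger multiple of $\log t$. The first assertion follows from Theorem 3(a), since these designs have load at most $c$ by the arguments given for (Q1) and (Q2).

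Finally, under the quota on objects the original algorithm is already minimax.

**Proposition 1.** *Suppose that $\log(1/\alpha_k)$ is bounded by a polynomial in $k$. Under the sufficient data condition and (Q1) with $c\ge1$, we have $\limsup_tL_t(l_C,\omega)\le1-1/c$ for every symmetric $\omega$.*

Appendix A proves the upper bounds, and Appendix B proves the lower bounds.

## 5. Extensions

**Separate quotas.** For $c>1$, Theorems 3 and 4 place the minimax loss under quotas $(A,B)$ between $(1-1/c)^2$ and $1-1/c$. I have not determined its value in general, and in particular not for $A=B$ of order $\log t$.

**Equal categories.** The proof of Theorem 3(a) uses the unequal weights $\pi_i$. I have not determined whether $l_C$ is also minimax under (Q2).

## Appendix A. Upper bounds

### A.1. Preliminaries

For $x\in[0,1]$ and $\delta\in(0,1)$, let $I_\delta(x)=[(1-\delta)x,\,(1-\delta)x+\delta]$. Replacing a success probability $x$ by any point of $I_\delta(x)$ multiplies the probability of each outcome by at least $1-\delta$. A uniform entry $\rho(i,i')$ lies in $I_\delta(x)$ with probability $\delta$. If $\delta=1/J$ for an integer $J$, the interval contains a point of $\Gamma=\{1/J,\dots,J/J\}$.

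**Lemma 1.** *Let $f:[0,1]\to[0,2^k]$ have integral $\bar f>0$. Let $\hat f=\frac1N\sum_{i\le N}f(\zeta_i)$, where the $\zeta_i$ are independent and uniform. Then*

$$E\log\frac{1+\hat f}{\bar f}\ge-(k-\log N)_+ .$$

*Proof.* Put $G=\max\{1,2^k/N\}$ and $X_i=f(\zeta_i)/N\le G$. Since $X_i$ is independent of $\hat f-X_i$,

$$E\frac{\bar f}{G+\hat f}\le\sum_iEX_i\cdot E\frac1{G+\hat f-X_i}=E\sum_i\frac{X_i}{G+\hat f-X_i}\le1 .$$

The last step holds because each denominator is positive and at least $\hat f=\sum_iX_i$. As $G+\hat f\le G(1+\hat f)$, we get $E[\bar f/(1+\hat f)]\le G$. Jensen's inequality finishes the proof. □

### A.2. Proof of Theorem 3(a)

Choose $\beta\in(0,1/c)$ and $\delta=1/J$, with $J\ge2$ an integer, so that

$$1-\beta-2\log(1-\delta)<1-1/c+\varepsilon. \tag{A.1}$$

Let $\gamma=\max\{\beta c,1/2\}<1$. Below, $C$ denotes constants that depend only on $c,\beta,J$. By the representation theorem, it is enough to treat $\omega=\omega_q$ with $\omega_q(d)>0$. Let $t=|d|$, and let $Q$ be the set of questions in $d$.

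Add a *blank* type $*$, with $q(*,\cdot)=q(\cdot,*)=1/2$. For $x\in Q$, let $g_x=2q$ if its outcome is 1 and $g_x=2(1-q)$ otherwise. This is a function of the types of the two features of $x$, with values in $[0,2]$. For $F\subseteq Q$ and finite measures $\mu=(\mu_v)$ on types, put

$$Z_F(\mu)=\int\prod_{x\in F}g_x\ \prod_v d\mu_v .$$

Write $Z_F$ for the value when all measures are uniform on $[0,1]$. Then $\omega_q(d)=2^{-t}Z_Q$.

**Step 1: degrees.** Call $v$ a *hub* if $D_v>c\log t$, and *ordinary* otherwise. Consider a question with degrees $a\le b$.

If it involves a hub, the load bound forces $a\le c\log b\le c\log t$, so its other feature is ordinary. If it involves no hub, the load bound gives $a+b\le c\log(ct\log t)$.

Put $N_v=\lceil2^{\beta D_v}\rceil$ for ordinary $v$, and $R_v=\lceil D_v^\gamma\rceil$ for hubs. For features that share a question, it follows that

$$\begin{aligned}N_u&\le R_v&&\text{if $v$ is a hub,}\\ N_uN_v&\le M:=4(ct\log t)^\gamma&&\text{if both are ordinary.}\end{aligned}\tag{A.2}$$

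**Step 2: sampling types.** Draw independent uniform $\zeta_1,\zeta_2,\dots$ and $\zeta'_1,\zeta'_2,\dots$, and set $\zeta_0=\zeta_0'=*$. For an ordinary object $v$, let $\mu_v$ put mass 1 on $\zeta_0$ and mass $1/N_v$ on each of $\zeta_1,\dots,\zeta_{N_v}$. For ordinary properties, do the same with $\zeta'$. Hubs keep the uniform measure.

Let $D_v^F$ be the degree of $v$ in $F$. I claim that for every $F\subseteq Q$,

$$E\log Z_F(\mu)\ge\log Z_F-\sum_v(D^F_v-\beta D_v)_+ .\tag{A.3}$$

First change only the measures of the ordinary objects. Given the vector $\xi'$ of property types, the integral factors over objects:

$$Z_F=\int\prod_o\bar f_o(\xi')\,d\xi' .$$

Here $\bar f_o(\xi')$ is the integral, over the type of $o$, of a function with values in $[0,2^{D_o^F}]$. The change of measure replaces $\bar f_o$ by $1+\hat f_o$, where $\hat f_o$ is the sample mean in Lemma 1 with $N=N_o$.

Let $\nu$ be the probability measure with density $\prod_o\bar f_o/Z_F$. By Jensen's inequality, the logarithm of the new integral is at least

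$$\log Z_F+\sum_{o\text{ ordinary}}\int\log\frac{1+\hat f_o}{\bar f_o}\,d\nu .$$

The measure $\nu$ does not depend on $\zeta$. By Lemma 1, the term for $o$ therefore has expectation at least $-(D^F_o-\beta D_o)_+$. The terms are dependent, because all objects use the same sample, but only their expectations matter.

Now fix $\zeta$ and repeat the argument for the ordinary properties. It requires only that the measures on the other side be finite and independent of $\zeta'$. This proves (A.3).

**Step 3: adding noise.** Let $F$ contain each question independently with probability $\beta$, independently of the samples. Since $g_x\le2$, we have $Z_F\ge2^{|F|-t}Z_Q$. Also $E(D_v^F-\beta D_v)_+\le\sqrt{D_v}$.

The average of $Z_F(\mu)$ over $F$ is

$$\tilde Z=\int\prod_{x\in Q}(1-\beta+\beta g_x)\prod_vd\mu_v .$$

This is $Z_Q(\mu)$ computed with $\tilde q=\beta q+(1-\beta)/2$ in place of $q$. Average (A.3) over $F$ and apply Jensen's inequality. It follows that some realization of the samples satisfies

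$$\log\tilde Z\ge\log Z_Q-(1-\beta)t-\sum_v\sqrt{D_v}.\tag{A.4}$$

Fix this realization.

**Step 4: hubs.** The hub types are integrated against a probability measure, so they can be fixed at values that do not decrease $\tilde Z$.

By (A.2), a hub property $v$ then enters only through the numbers $\tilde q(\zeta_i,\xi_v)$ for $0\le i\le R_v$. Replace each such number $x$ by a point of $\Gamma\cap I_\delta(x)$, and call the resulting word the *profile* of $v$. Treat hub objects in the same way. The rounding multiplies the integral by at least $(1-\delta)^t$.

Number all nonempty words over $\Gamma$ in order of length. The profile of $v$ has number at most $J^{R_v+2}$.

**Step 5: comparison with $\omega_Z$.** Let category $2i+1$ stand for the sampled type with index $i\ge0$, and category $2k$ for the profile numbered $k$. Prescribe the following table entries.

- The pair $(2i+1,2i'+1)$ gets $\tilde q(\zeta_i,\zeta'_{i'})$ whenever $\max\{i,1\}\max\{i',1\}\le M$.
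- If a hub property has profile $k$, the pair $(2i+1,2k)$ gets letter $i$ of this profile, with letters counted from 0. Hub objects are treated symmetrically.

By (A.2), these are all the entries that the integral uses. Their number is at most

$$S=4M(1+\ln M)+\sum_{\text{hubs}}(R_v+1).$$

With probability at least $\delta^S$, each of these entries of $\rho$ lies in $I_\delta$ of its prescribed value.

For ordinary $v$ and $1\le i\le N_v$, we have $\pi_{2i+1}\ge1/(CN_vD_v^2)$, and also $\pi_1\ge1/C$. So $\pi_{2i+1}$ is at least $1/(CD_v^2)$ times the mass that $\mu_v$ gives to index $i$. The category of a hub $v$ has probability at least $2^{-CR_v}$. Therefore

$$\omega_Z(d)\ge2^{-t}\,\tilde Z\,(1-\delta)^{2t}\,\delta^S\prod_{\text{ordinary}}\frac1{CD_v^2}\prod_{\text{hubs}}2^{-CR_v}.$$

Together with (A.4), this gives

$$\log\frac{\omega_q(d)}{\omega_Z(d)}\le\bigl(1-\beta-2\log(1-\delta)\bigr)t+C\sum_vD_v^\gamma+Ct^\gamma\log^2t .$$

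By concavity, $\sum_vD_v^\gamma\le n(d)^{1-\gamma}(2t)^\gamma\le2K^{\gamma-1}t$. Since also $t\ge K$, the last two terms are an arbitrarily small multiple of $t$ for large $K$. The result follows from (A.1). □

### A.3. Proof of Proposition 1

Take $\beta$ and $\delta=1/J$ as above, and let $N=\lceil2^{\beta\max_oD_o}\rceil$. Under (Q1), $N=o(\log t)$. Apply Steps 2 and 3 to the objects only, giving all of them the sample size $N$. Then (A.4) holds, with uniform measures for all properties.

Round the vector $(\tilde q(\zeta_i,\xi))_{0\le i\le N}$ of each property type $\xi$ as in Step 4. Property types are now replaced by a probability distribution on $W=J^{N+1}$ words. Half of the object measure is a probability distribution on $N+1\le W$ indices.

Use $k=2W$ equally likely categories. A word or index of probability $x$ receives $\lceil xW\rceil$ categories. This uses at most $k$ categories on each side, and gives it probability at least $x/2$. Hence

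$$\omega_C(d)\ge\alpha_k\,\delta^{k^2}\,4^{-n(d)}(1-\delta)^{2t}\,2^{-t}\tilde Z .$$

Since $k=t^{o(1)}$, the first three factors are $2^{-o(t)}$. Also $\sum_v\sqrt{D_v}\le\sqrt{2tn(d)}=o(t)$. These bounds are uniform in $q$, so (A.4) and (A.1) give the result. □

### A.4. Proof of Theorem 2(a)

Let $\mu$ be $\omega_C$ or $\omega_Z$. Suppose that $q'$ is constant on the cells of the regular $k\times k$ grid. Restrict the categories to $1,\dots,k$ and the table entries to the intervals $I_\delta$ of the values of $q'$. This gives

$$\mu(d)\ge C^{-n(d)-1}(1-\delta)^{|d|}\omega_{q'}(d),\tag{A.5}$$

where $C$ depends on $k$, $\delta$ and $\mu$.

Taking $q'=1/2$ shows that $L_t(l_\mu,\omega)$ is bounded uniformly in $t$ and $\omega$. By convexity of relative entropy and dominated convergence, it is enough to treat $\omega=\omega_q$.

Let $\phi(\xi,\xi')$ be the relative entropy of a coin with bias $q(\xi,\xi')$ with respect to one with bias $q'(\xi,\xi')$. Given $\varepsilon>0$, we can choose $q'$ so that $\iint\phi\le\varepsilon$. To do so, shrink $q$ slightly toward $1/2$ and then approximate it in $L^1$ by a step function bounded away from 0 and 1.

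The chain rule, applied to the joint law of types and outcomes, gives

$$E_{\omega_q}\log\frac{\omega_q(d_t)}{\omega_{q'}(d_t)}\le E\sum_{s\le t}\phi(\xi_{o_s},\xi_{p_s}).$$

For fixed questions, the right side is at most $\varepsilon t$.

For a general design, symmetry lets us assume that objects and properties are numbered in order of first appearance. If $n(d_t)\le C'\sqrt t$, all questions then lie in a fixed set of at most $C'^2t$ pairs. Since $\phi\ge0$, the right side is at most $C'^2\varepsilon t$.

Combine these bounds with (A.5), let $t\to\infty$, and then let $\varepsilon,\delta\to0$. □

## Appendix B. Lower bounds

### B.1. Environments

Fix integers $r_m\ge4$ and $r'_m\ge1$ for $m\ge1$. Let $\Phi=(\Phi_m)$ be a sequence of tables

$$\Phi_m:\{0,1\}^{r_m}\times\{0,1\}^{r'_m}\to\{0,1\}.$$

Draw the following variables independently.

- Each object $o$ has a fair bit $\chi_o$, its *sign*, and an infinite sequence $z_o$ of fair bits, its *name*.
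- Each property $p$ has a *kind* $\kappa_p$, equal to $\kappa\ge1$ with probability $1/(\kappa(\kappa+1))$, and an infinite name $w_p$ of fair bits.
- For each property $p$ and each $m$, there is a vector $u_{p,m}\in\{0,1\}^{r_m}$ whose coordinates equal 1 independently with probability $r_m^{-1/2}$.
- Each question $(o,p)$ has a uniform variable $U_{op}$. The question is *jammed* if $U_{op}\le1/\kappa_p$.

Write $z|r$ for the first $r$ bits of $z$, and define

$$g(o,p)=\begin{cases}\Phi_m(z_o|r_m,\ w_p|r'_m)&\text{if }\kappa_p=2m,\\ \langle z_o|r_m,\ u_{p,m}\rangle \bmod 2&\text{if }\kappa_p=2m-1.\end{cases}$$

In the first case, the question *consults* the indicated cell of $\Phi_m$.

Set $\theta(o,p)=1$ if the question is jammed, and $\theta(o,p)=\chi_o\oplus g(o,p)$ otherwise. For each $\Phi$, the law $\omega^\Phi$ of $\theta$ is symmetric.

### B.2. Pilots and studies

A *pilot for kind $\kappa$* takes $\kappa^3$ new properties and tests each on $\kappa^5$ new objects. Each of these objects is used only once. The pilot selects the property whose frequency of ones is closest to $\frac12+\frac1{2\kappa}$, breaking ties by order. It *succeeds* if the selected property has kind $\kappa$.

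Because the signs are fair, a property of kind $\kappa'$ produces independent outcomes with mean $\frac12+\frac1{2\kappa'}$. For $\kappa'\ne\kappa$, this differs from the prescribed value by at least $1/(4\kappa^2)$. So the pilot succeeds if some candidate has kind $\kappa$ and all frequencies are less than $1/(8\kappa^2)$ from their means. By Hoeffding's inequality, it fails with probability at most

$$e^{-\kappa/2}+2\kappa^3e^{-\kappa/32}.$$

For $\kappa\in\{2m-1,2m\}$, this is at most $\varphi_m:=24m^3e^{-m/32}$.

A *study* has a level $m$ and parameters $j\in\{0,r_m\}$, $h$ and $b$. It runs in three stages.

1. It selects $j$ *probes* by pilots for kind $2m-1$, and $h$ *targets* by pilots for kind $2m$.
2. It takes $b$ new objects and asks each about all the probes, in order.
3. It asks each of these objects about all the targets.

Questions in stages 2 and 3 are *main* questions. Write $a=j+h$, $r=r_m$ and $r'=r_m'$, and let $T$ be the period in which the study ends. Objects in the study have degree at most $a$, and properties have degree at most $b+(2m)^5$.

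Each design below is a predetermined sequence of studies. It may be preceded by finitely many questions about new objects and new properties, which I count as pilot questions. Along the sequence I require

$$\begin{gathered}m,r,a\to\infty,\qquad j\le b,\qquad m^8/b\to0,\qquad j\varphi_m\to0,\\ a2^{-r'}+b2^{-r}+T2^{-r-r'}\to0.\end{gathered}\tag{B.1}$$

A study has at most $a(2m)^8$ pilot questions. Thus it lasts $(1+o(1))ab$ periods, and it uses at most $b+2a(2m)^8=o(ab)$ features.

The pilot questions can all be fixed in advance. For a pilot question $(o,p)$, replace the variable $\chi_o$ by $\chi'_o=\chi_o\oplus g(o,p)$. Since $o$ is used only once, these are fair bits, independent of all the remaining variables. This holds whether $\Phi$ is fixed or random.

Pilot outcomes and selections depend only on the kinds, the bits $\chi'_o$ and the variables $U_{op}$ of pilot questions. They are therefore independent of the names, the vectors $u_{p,m}$ and the tables.

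### B.3. Two estimates

The first estimate says that a DM who knows $\Phi$ has little to learn.

**Lemma 2.** *Under (B.1), the outcomes of a study have entropy at most $br+hr'+o(ab)$ under $\omega^\Phi$, uniformly in $\Phi$.*

*Proof.* Let $\eta$ be the binary entropy function, and let $m\geq2$. Given $\Phi$, the outcomes are determined by the following items. Each bound is on the entropy of the item given the earlier ones.

- The pilot outcomes and the success indicators of the pilots: $a(2m)^8+a$.
- The signs and the first $r$ bits of the names of the $b$ objects: $b(r+1)$.
- The first $r'$ bits of the names of the targets: $hr'$.
- The vectors $u_{p,m}$ of the probes: $j^2\eta(r^{-1/2})\le ab\,\eta(r^{-1/2})$.
- The jamming indicators of main questions about properties whose pilots succeeded: $ab\,\eta(1/m)$.
- The outcomes of main questions about properties whose pilots failed: $ab\,\varphi_m$.

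Adding these bounds and using (B.1) gives the result. □

For the second estimate, draw all entries of $\Phi$ as independent fair bits. Call a main question *fair* if it is not jammed and one of the following holds.

- **(i)** It concerns a probe, all probe pilots of the study succeeded, and the probe's vector is outside the span over $\mathbb F_2$ of the vectors of the study's earlier probes.
- **(ii)** It concerns a target whose pilot succeeded, and it consults a cell that no earlier main question consulted.

All other questions, including pilot questions, are *unfair*. Let $\mathcal H_i$ be generated by the variables attached to the features of the first $i$ studies and to pairs of these features, with $\chi'$ in place of $\chi$ for pilot objects. The number $Y_i$ of unfair questions in study $i$ is $\mathcal H_i$-measurable.

**Lemma 3.** *Under (B.1), $E[Y_i\mid\mathcal H_{i-1}]=o(ab)$, with a deterministic bound.*

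*Proof.* There are $o(ab)$ pilot questions. For a main question, the probability that a relevant pilot fails or that the question is jammed is at most $(j+1)\varphi_m+1/m$.

In a $k$-dimensional subspace of $\mathbb F_2^r$, some $k$ coordinates determine the others. A probe vector therefore lies in a given such subspace with probability at most $(1-r^{-1/2})^{r-k}$. So the expected number of probes whose vectors lie in the span of earlier ones is at most

$$\sum_{k<r}(1-r^{-1/2})^{r-k}\le\sqrt r .$$

This is a vanishing fraction of the $r$ probes.

Finally, consider a question about a target whose pilot succeeded. The names of its two features are uniform and independent of all selections and all other names. An earlier main question consults the same cell with probability at most

- $2^{-r'}$ if it has the same object,
- $2^{-r}$ if it has the same property,
- $2^{-r-r'}$ otherwise.

There are at most $a$, $b$ and $T$ questions of these three sorts. The total tends to zero by (B.1). □

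**Lemma 4.** *Suppose that the fraction of fair questions among the first $t$ tends to 1 almost surely along a deterministic sequence of periods $t$. Then for every rule $l$ there is $\Phi$ such that, along this sequence,*

$$\liminf\frac1tE_{\omega^\Phi}\sum_{s\le t}-\log l_s(y_s)\ge1,\qquad\frac1tE_{\omega^\Phi}\sum_{s\le t}l_s(y_s)\to\frac12 .$$

*Proof.* Consider an observer who knows from the start all kinds, property names, vectors $u_{p,m}$ and variables $U_{op}$. He also knows the bits $\chi'_o$ of pilot objects and the signs of all other objects.

As time passes, he learns each outcome and the table entry consulted by each main question, after that question is asked. He learns the names of a study's $b$ objects at the end of stage 2. If a probe pilot failed, he learns them at the end of stage 1 instead.

This observer knows in advance whether the next question is fair. If it is, its outcome is a fair bit given his information. In case (i), he knows about the object's name only some inner products with earlier probe vectors, and the new vector is linearly independent of those. In case (ii), the outcome depends on a table entry about which he has learned nothing.

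It follows that

$$M_t=\prod_{s\le t,\ s\text{ fair}}2\,l_s(y_s)$$

is a nonnegative martingale, so it is almost surely bounded. Moreover,

$$\sum_{s\le t}-\log l_s(y_s)\ge\#\{s\le t:s\text{ fair}\}-\log M_t .$$

Similarly, the sum of $l_s(y_s)-\frac12$ over fair $s\le t$ is a martingale with bounded increments, so it is $o(t)$ almost surely.

Both assertions therefore hold almost surely without the expectations. By Fubini's theorem, they hold $\omega^\Phi$-almost surely for some $\Phi$. Fatou's lemma and bounded convergence complete the proof. □

Let $H_t$ be the entropy of $(y_1,\dots,y_t)$ under $\omega^\Phi$. The two estimates are combined through the identity

$$L_t(l,\omega^\Phi)=\frac1tE_{\omega^\Phi}\sum_{s\le t}-\log l_s(y_s)-\frac{H_t}t.\tag{B.2}$$

### B.4. Proofs of Theorems 1, 3(b) and 4

Give level $m$ to each study that starts in a period $t$ with $m^{10}\le\log t<(m+1)^{10}$. Begin the studies at a sufficiently large level, and choose $r_m,r'_m$ arbitrarily for the lower levels.

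Put $\ell=(m+1)^{10}$. All parameters below depend only on $m$ and are bounded by a polynomial in $\ell$. Hence $\log t\sim\ell$ during a study, $T\le2^{\ell+1}$, and the length of a study is at most a fixed power of $\log T$.

Suppose that (B.1) holds and that $(br+hr')/(ab)\to\psi$. Each study uses $o(ab)$ features and is negligible relative to $T$, so the design satisfies the sufficient data condition. Lemma 2 and subadditivity of entropy give $H_t\le(\psi+o(1))t$ for every $\Phi$.

Let $T_i$ be the last period of study $i$. Since $T_i\ge i$, we have $\sum_i((T_i-T_{i-1})/T_i)^2<\infty$. The strong law for martingale differences then gives

$$\sum_{i\le I}\bigl(Y_i-E[Y_i\mid\mathcal H_{i-1}]\bigr)=o(T_I)\quad\text{almost surely.}$$

By Lemma 3, the fraction of fair questions tends to 1 almost surely along all periods. Lemma 4 and (B.2) show that every rule $l$ has some $\Phi$ with

$$\liminf_tL_t(l,\omega^\Phi)\ge1-\psi .$$

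It remains to choose the parameters.

**Theorems 1 and 3(b).** Theorem 3(b) needs no lower bound when $c=1$, and the designs below satisfy the quotas in that case too. Take $j=0$ and $r'=\ell$, and choose the other parameters as in Table 2. In each row, (B.1) follows by substitution.

| | $h=a$ | $b$ | $r$ | $\psi$ |
|---|---|---|---|---|
| Theorem 1 | $\ell$ | $\ell^2$ | $\lceil3\log\ell\rceil$ | $0$ |
| (Q1) | $\lfloor c\log\ell\rfloor$ | $\lceil\ell\log\ell\rceil$ | $\lceil\log\ell+2\log\log\ell\rceil$ | $1/c$ |
| (Q2) | $\lceil\sqrt\ell\,\rceil$ | $\lfloor c\ell\rfloor$ | $\lceil2\log\ell\rceil$ | $1/c$ |

TABLE 2. Parameters of the studies.

The second row satisfies (Q1). The third satisfies (Q2), because $a+(2m)^5=o(\ell)$. This proves Theorem 3(b).

In the first row, $H_t=o(t)$. A Bayesian whose forecast is $x$ puts expected probability $2x(1-x)\le\eta(x)$ on the wrong outcome. Summed over $t$ periods, the expectation is at most $H_t$. This gives the first limit in Theorem 1, and Lemma 4 gives the second.

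**Theorem 4.** Fix $c''\in(c',c)$, and let $t_m=2^{m^{10}}$. Take

$$a=\min\{A(t_m),\lfloor\ell\log\ell\rfloor\},\qquad b=\min\{B(t_m),\lfloor\ell\log\ell\rfloor\}-(2m)^5,$$

$$j=r=\lceil a/c'\rceil,\qquad h=a-r,\qquad r'=\lceil b/c'\rceil .$$

The quotas hold because $A$ and $B$ are nondecreasing. For large $m$, the definition of $c$ and the inequality $A\le B$ give

$$a\ge c''\log\ell,\qquad a+b\ge c''\ell,\qquad b\ge\ell/3,\qquad j\le b .$$

Consequently

$$b2^{-r}\le\ell^{1-c''/c'}\log\ell\to0,\qquad T2^{-r-r'}\le2^{1+(1-c''/c')\ell}\to0 .$$

The other conditions in (B.1) are immediate. Finally,

$$\psi=\frac1{c'}+\Bigl(1-\frac1{c'}\Bigr)\frac1{c'}=1-\Bigl(1-\frac1{c'}\Bigr)^2 .\qquad\square$$

### B.5. Proof of Theorem 2(b)

Let study $i$ have $j=0$, $h=b=2^i$ and level $m(i)$. Let $m(i)\le i$ start at 1, stay there for at least two studies, and increase to infinity in unit steps. Let it increase so slowly that

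$$6\,(2m(i))^8\,2^i\le\bar n(4^{i-1})\quad\text{for all large }i .$$

This is possible because $\bar n(4^{i-1})/2^i\to\infty$.

The left side bounds the number of features in the first $i$ studies. For $i\geq2$, study $i$ starts after period $4^{i-1}$. Hence $n(d_t)\le\bar n(t)$ for all large $t$.

Let $i_m$ be the last study of level $m$, and set $r_m=r'_m=3i_m$. Then study $i$ has $r=r'\ge3i$ and $T_i=O(4^i)$, so (B.1) holds.

By Lemma 3, the expected fraction of unfair questions at period $T_{i_m}$ tends to zero. The fraction therefore tends to zero almost surely along a subsequence, to which Lemma 4 applies.

All studies up to $i_m$ have $r=r'\le3i_m$. By Lemma 2,

$$H_{T_{i_m}}\le\sum_{i\le i_m}\bigl(6\,i_m2^i+o(4^i)\bigr)=o(T_{i_m}).$$

By (B.2), every rule $l$ has $\limsup_tL_t(l,\omega^\Phi)\ge1$ for some $\Phi$. □
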